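\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title[Graph metrics as scaling limits of GMMs]{The dimension needed to obtain Wasserstein metrics on graphs as scaling limits of Gaussian mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Gaussian mixture models (GMMs) in $\R^n$ with fixed means and covariances $\sigma^2\Sigma_i$, and the nondegenerate scaling limits of their Wasserstein information matrices as $\sigma\to0$. For $n=1$, Li and Zhao obtained discrete Wasserstein metrics on a path whose mobilities are weighted geometric means. We determine how far their construction extends. Every metric of this type, on every connected graph and with arbitrary edge weights and exponents, is a scaling limit. If the graph has degeneracy $k$, the least dimension in which all these metrics occur lies between $\sqrt{2k}-3/2$ and $6\sqrt{2k}+8$, whatever the number of vertices. Below the lower bound, almost no such metric occurs, and almost no large graph of degeneracy $k$ carries any scaling limit. The construction also shows that every graph on $N$ vertices has real projective dimension $O(\sqrt N)$, which matches the lower bound of Pudl\'ak and R\"odl up to a factor $\sqrt{\log N}$.
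\end{abstract}

\maketitle

\section{Introduction}

Wasserstein metrics on finite graphs were introduced in \cite{CHLZ,Maas,Mielke} in order to write discrete diffusions as gradient flows. Their definition involves several choices: a graph, a weight on each edge, and a mean that assigns a mobility to an edge from the masses at its two ends. Li and Zhao \cite{LZ} proposed to derive these choices from the continuous theory. They pull the Wasserstein metric back to the weights of a Gaussian mixture model (GMM), which gives the Wasserstein information matrix (WIM) \cite{WIM}, and then shrink the components to points. On the real line the renormalized WIM converges to a metric on a path. Its mobility is $\sqrt{p_ip_{i+1}}$ for equal gaps, and a weighted geometric mean for unequal gaps with matched variances. They also write down a formal analogue on a square grid and ask for a theory in higher dimensions.

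This suggests an inverse problem. {\em Which Wasserstein metrics on graphs can be obtained from Gaussian mixtures in this way? How large must the dimension of the sample space be?}

In this paper we answer the first question exactly, and the second up to an absolute constant for every graph. We consider the models
\[
\rho_p=\sum_{i=1}^Np_i\rho_i,\qquad \rho_i=\mathcal N(\mu_i,\sigma^2\Sigma_i)\ \text{ on }\R^n .
\]
As in \cite{LZ}, the means $\mu_i$ and the shapes $\Sigma_i$ stay fixed while $\sigma\to0$. All our statements refer to this scaling and to positive definite limits. By a {\em graph metric} on a connected graph $\Gamma=([N],E)$ we mean the metric $L(p)^{-1}$ on the open probability simplex, where
\begin{equation}\label{eq:L}
u^TL(p)u=\sum_{ij\in E}w_{ij}\,p_i^{a_{ij}}p_j^{a_{ji}}(u_i-u_j)^2,\qquad w_{ij}>0,\quad a_{ij}=1-a_{ji}\in(0,1).
\end{equation}
The {\em degeneracy} of $\Gamma$ is the largest minimum degree of a subgraph.

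\begin{Thm}[Informal Statement]\label{thm:main}
The scaling limits of WIMs of GMMs, taken over all dimensions, are exactly the graph metrics. Let $\Gamma$ be connected with degeneracy $k\ge1$, and let $n(\Gamma)$ be the least $n$ such that every graph metric on $\Gamma$ is a scaling limit in $\R^n$. Then
\[
\sqrt{2k}-\tfrac32\ <\ n(\Gamma)\ \le\ 6\sqrt{2k}+8 .
\]
\end{Thm}

The precise statements are Theorems \ref{thm:limit}, \ref{thm:lower} and \ref{thm:upper}. Thus a dimension of order $\sqrt N$ is necessary and sufficient for all graph metrics on $N$ points. A bounded dimension suffices for all graphs of bounded degree, expanders included. The lower bound is not caused only by the freedom in the weights: if $n(n+3)<2k$, then almost every large connected graph of degeneracy $k$ carries no scaling limit in $\R^n$ at all.

The main work is the construction. A Gaussian in $\R^n$ has about $n^2/2$ parameters, almost all of them in its covariance. To reach $n=O(\sqrt k)$ we must use a fixed fraction of these parameters independently, and we must solve three equations per edge exactly, for arbitrary data. We take Gaussians concentrated near the graphs of linear maps whose leading parts are skew-symmetric matrices of odd order. The difference of any two such matrices is singular. The interaction of two components is then governed by one linear functional of a symmetric perturbation, and these functionals can be prescribed freely.

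The closest earlier work is \cite{LZ}, which treats paths. We know of no earlier result on the inverse problem. The passage in the opposite direction, from graphs to the continuum, is studied in \cite{GKM}. As a tool we need the formula for the limit of a given GMM in $\R^n$. This is a computation of Eyring--Kramers type. Its scheme, a one-dimensional profile across each bottleneck, comes from the theory of metastability \cite{BG,BEGK,MS}; see \cite{Sch} for functional inequalities for mixtures. Our bottlenecks are not Morse saddles of a fixed potential, so we include a proof. The limit lives on the contact graph of a packing of ellipsoids, which we describe by the contact function of Perram and Wertheim \cite{PW}. A related contact problem, for cylinders, is studied in \cite{SZ}. The lower bounds rest on two standard devices, a dimension count and Warren's theorem, the latter used as in \cite{PR1,Sau}.

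The construction has a consequence outside information geometry. Pudl\'ak and R\"odl introduced the projective dimension of a graph as a lower bound for branching programs. Over $\R$ they proved that it is $\Omega(\sqrt{N/\log N})$ for most bipartite graphs on $N$ vertices \cite{PR1}, and $O(N/\log N)$ for all of them \cite{PR2}. These are the bounds recorded in \cite{DKS}, and we know of no better ones. Corollary \ref{cor:pd} lowers the upper bound to $O(\sqrt N)$.

Section \ref{sec:limit} contains the definitions and the formula for the scaling limit. We prove the lower bounds in Section \ref{sec:lower} and give the construction in Section \ref{sec:upper}. Section \ref{sec:disc} discusses the scope of the results.

\section{Scaling limits of the Wasserstein metric in Gaussian mixture models}\label{sec:limit}

In this section we attach a weighted graph to a GMM and show that it determines the scaling limit.

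\subsection{Information matrices and graph metrics}
A GMM in $\R^n$ is given by $N\ge2$ distinct means $\mu_i$ and positive definite matrices $\Sigma_i$. We write $\eps=\sigma^2$ and
\[
q_i(x)=\tfrac12(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i),\qquad
\rho_i=(2\pi\eps)^{-n/2}(\det\Sigma_i)^{-1/2}e^{-q_i/\eps}.
\]
Every quadratic polynomial with positive definite Hessian and minimum $0$ is a possible $q_i$. The weight vector $p$ always has positive entries, and tangent vectors $\xi\in\R^N$ satisfy $\sum_i\xi_i=0$.

\begin{Def}[WIM and scaling limit]
For a bounded, locally Lipschitz function $\Phi$, put $u_i(\Phi)=\int\Phi\rho_i\,dx$ and $\cD(\Phi)=\int|\nabla\Phi|^2\rho_p\,dx$. The WIM is the quadratic form
\begin{equation}\label{eq:G}
G_W(p;\sigma)[\xi]=\sup_\Phi\big\{2\,\xi\cdot u(\Phi)-\cD(\Phi)\big\}.
\end{equation}
Suppose that, for some $\widetilde K(\sigma)>0$ independent of $p$, the form $G_W(p;\sigma)/\widetilde K(\sigma)$ converges to a positive definite form for every $p$ as $\sigma\to0$. Then we call the limit a {\em scaling limit in $\R^n$}.
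\end{Def}

The Euler--Lagrange equation of \eqref{eq:G} is $\sum_i\xi_i\rho_i+\nabla\cdot(\rho_p\nabla\Phi)=0$, so this is the pullback metric of \cite{LZ,WIM}. In the same way, the graph metric with data $(\Gamma,w,a)$ is
\[
\xi^TL(p)^{-1}\xi=\sup_{u\in\R^N}\big\{2\,\xi\cdot u-u^TL(p)u\big\}.
\]
A graph metric determines its data, since these can be read from the off-diagonal entries of $L(p)$ as functions of $p$.

\subsection{The contact graph}
For $i\ne j$, the contact function \cite{PW} is
\begin{equation}\label{eq:phi}
\varphi_{ij}(\alpha)=\min_x\big\{\alpha q_i(x)+(1-\alpha)q_j(x)\big\},\qquad 0\le\alpha\le1 .
\end{equation}
Let $f=q_i-q_j$ and let $z(\alpha)$ be the minimizer. Differentiation gives
\[
\varphi_{ij}'=f(z),\qquad
\varphi_{ij}''=-\nabla f(z)^T\big(\alpha\Sigma_i^{-1}+(1-\alpha)\Sigma_j^{-1}\big)^{-1}\nabla f(z)<0 .
\]
Here $\nabla f(z)\neq0$, since otherwise both gradients vanish at $z$ and $\mu_i=\mu_j$. As $\varphi_{ij}(0)=\varphi_{ij}(1)=0$, there is a unique maximizer $a_{ij}=1-a_{ji}\in(0,1)$. Put $\lambda_{ij}=\varphi_{ij}(a_{ij})$ and $z_{ij}=z(a_{ij})$.

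When the pair is fixed we write $a=a_{ij}$, $b=1-a$, $z=z_{ij}$, and
\[
g=|\nabla f(z)|,\quad \nu=\nabla f(z)/g,\quad H=a\Sigma_i^{-1}+b\Sigma_j^{-1},\quad h(x)=\tfrac12(x-z)^TH(x-z).
\]
Then $f(z)=0$ and $aq_i+bq_j=\lambda_{ij}+h$, so that
\begin{equation}\label{eq:split}
q_i=\lambda_{ij}+h+bf,\qquad q_j=\lambda_{ij}+h-af .
\end{equation}
In particular $\max(q_i,q_j)\ge\lambda_{ij}$, with equality only at $z_{ij}$. At that point $\nabla q_i$ and $\nabla q_j$ are nonzero and point in opposite directions. Finally, set
\begin{equation}\label{eq:c}
c_{ij}=\frac{g\,\sin(\pi a)}{(\det\Sigma_i)^{a/2}(\det\Sigma_j)^{b/2}\sqrt{\det(H|_{\nu^\perp})}},
\end{equation}
where $H|_{\nu^\perp}$ is the restriction of the quadratic form $H$ to $\nu^\perp$. Its determinant is $1$ if $n=1$.

\begin{Def}[Contact graph]
Let $\lambda=\min_{i\neq j}\lambda_{ij}$. The {\em contact graph} of the GMM has as edges the pairs with $\lambda_{ij}=\lambda$.
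\end{Def}

The ellipsoids $\{q_i\le\lambda\}$ have disjoint interiors, and the edges are the pairs that touch. For an edge $ij$ we have
\begin{equation}\label{eq:third}
q_l(z_{ij})>\lambda\qquad\text{for all }l\ne i,j .
\end{equation}
Indeed, otherwise $z_{ij}=z_{il}=z_{jl}$, and three nonzero gradients would point in pairwise opposite directions. In particular, different edges have different contact points.

\subsection{The scaling limit of a given model}

\begin{Thm}\label{thm:limit}
A GMM has a scaling limit if and only if its contact graph is connected. In that case its scaling limits are the positive multiples of the graph metric on the contact graph with weights $c_{ij}$ and exponents $a_{ij}$. This metric itself is obtained with the factor
\[
K(\sigma)=\sqrt{2\pi^3}\,\sigma^3e^{\lambda/\sigma^2}.
\]
\end{Thm}

\begin{Ex}[Square grids]
Let $\Sigma_i=I$ and let the means form a box in $d\mathbb Z^n$. Then $\lambda=d^2/8$, the contact graph is the grid, $a_{ij}=\frac12$ and $c_{ij}=d$. For $n=1$ this is \cite[Theorem 3]{LZ}, with the same constant. For $n=2$ it is the metric behind the formal two-dimensional scheme of that paper.
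\end{Ex}

Fix $p$, and let $Q(u)$ be the form \eqref{eq:L} on the contact graph with $w=c$. The proof of Theorem \ref{thm:limit} reduces to two estimates, neither of which needs connectivity.

\begin{Prop}[Lower estimate]\label{prop:liminf}
Let $0<\delta<1$. For all small $\sigma$ and all $\Phi$, we have $K\cD(\Phi)\ge(1-\delta)Q(u(\Phi))$.
\end{Prop}

\begin{Prop}[Upper estimate]\label{prop:limsup}
Let $\delta>0$ and $u\in\R^N$. There are functions $\Phi_\sigma$ with $u(\Phi_\sigma)\to u$ and $\limsup_{\sigma\to0}K\cD(\Phi_\sigma)\le(1+\delta)Q(u)$.
\end{Prop}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Replacing $\Phi$ by $K\Phi$ in \eqref{eq:G} gives $G_W[\xi]/K=\sup_\Phi\{2\xi\cdot u(\Phi)-K\cD(\Phi)\}$. By the two propositions,
\[
\lim_{\sigma\to0}G_W[\xi]/K=\sup_u\{2\,\xi\cdot u-Q(u)\}\in[0,\infty].
\]
If the contact graph is connected, this is the stated graph metric. Any other admissible factor is then asymptotic to a positive multiple of $K$. If the graph is disconnected, take $\xi=e_i-e_j$. The limit is finite when $ij$ is an edge, and infinite when $i$ and $j$ lie in different components. The ratio of these two values of $G_W$ is therefore unbounded, and no factor gives a positive definite limit.
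\end{proof}

Both propositions use the following coordinates near the contact point of an edge $ij$:
\[
x=z+\eps t\,\nu+\sqrt\eps\,y,\qquad t\in\R,\quad y\in\nu^\perp .
\]
Let $B=\Sigma_i^{-1}-\Sigma_j^{-1}$. As $\eps\to0$, locally uniformly in $(t,y)$,
\[
f/\eps\to s:=gt+\tfrac12y^TBy,\qquad h/\eps\to\tfrac12y^THy .
\]
Put $P_i=p_i(\det\Sigma_i)^{-1/2}$, $\beta=\pi(2\pi)^{-(n-1)/2}$ and $\omega(y)=\beta e^{-y^THy/2}$. By \eqref{eq:split},
\begin{equation}\label{eq:weights}
K\eps^{-2}p_i\rho_i\,dx=\beta P_ie^{-(h+bf)/\eps}\,dt\,dy,\qquad
K\eps^{-2}p_j\rho_j\,dx=\beta P_je^{-(h-af)/\eps}\,dt\,dy .
\end{equation}
These densities converge locally uniformly to $\omega P_ie^{-bs}$ and $\omega P_je^{as}$. Let $m(s)=P_ie^{-bs}+P_je^{as}$. Euler's integral and \eqref{eq:c} give
\begin{equation}\label{eq:J}
J:=\int_\R\frac{ds}{m(s)}=\frac{\pi}{\sin(\pi a)\,P_i^aP_j^b},\qquad
\frac gJ\int\omega\,dy=c_{ij}\,p_i^ap_j^b .
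\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:liminf}]
Let $\gamma$ be the standard Gaussian measure, and let $\phi$ be bounded and locally Lipschitz with $\int\phi\,d\gamma=0$ and $\int|\nabla\phi|^2d\gamma<\infty$. Integration by parts gives
\[
\int|x|^2\phi^2d\gamma=\int\big(n\phi^2+2\phi\,x\cdot\nabla\phi\big)d\gamma
\le\int\big(n\phi^2+\tfrac12|x|^2\phi^2+2|\nabla\phi|^2\big)d\gamma .
\]
By the Gaussian Poincar\'e inequality, the left side is at most $(2n+4)\int|\nabla\phi|^2d\gamma$. After an affine change of variables this yields
\begin{equation}\label{eq:hardy}
\eps^{-2}\int q_i\,\big(\Phi-u_i(\Phi)\big)^2p_i\rho_i\,dx\le C\,\cD(\Phi),
\end{equation}
with $C$ independent of $\eps$ and $\Phi$.

Suppose the proposition fails. By homogeneity, along a sequence $\eps\to0$ there are functions $\Phi_\eps$ with $Q(u(\Phi_\eps))=1$ and $K\cD(\Phi_\eps)\le1-\delta$. Passing to a subsequence, we may assume that $u_j(\Phi_\eps)-u_i(\Phi_\eps)\to d_{ij}$ on every edge. Then $\sum_{ij\in E}c_{ij}p_i^{a_{ij}}p_j^{a_{ji}}d_{ij}^2=1$.

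For an edge $ij$ put $U_\eps(t,y)=\Phi_\eps(x)-u_i(\Phi_\eps)$. We have $|\partial_tU_\eps|\le\eps|\nabla\Phi_\eps|$, and $q_i,q_j\to\lambda>0$ locally uniformly in $(t,y)$. By \eqref{eq:weights} and \eqref{eq:hardy}, both $U_\eps$ and $\partial_tU_\eps$ are bounded in $L^2_{\rm loc}$. Along a subsequence they converge weakly to some $U=U_{ij}$ and to $\partial_tU$. Apply weak lower semicontinuity on bounded boxes, and then let the boxes exhaust the space. From \eqref{eq:hardy} for $i$ and for $j$ we get
\begin{equation}\label{eq:ends}
\iint\big(U^2e^{-bs}+(U-d_{ij})^2e^{as}\big)\,\omega\,dt\,dy<\infty .
\end{equation}
Boxes belonging to different edges are disjoint in $\R^n$ for small $\eps$, so we also get
\begin{equation}\label{eq:energy}
\sum_{ij\in E}\iint|\partial_tU|^2\,m(s)\,\omega\,dt\,dy\le1-\delta .
\end{equation}
For almost every $y$, the function $U(\cdot,y)$ is locally absolutely continuous, and
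\[
\Big(\int|\partial_tU|\,dt\Big)^2\le\frac Jg\int|\partial_tU|^2m(s)\,dt<\infty .
\]
Hence it has limits at $-\infty$ and $+\infty$. By \eqref{eq:ends} these limits are $0$ and $d_{ij}$. So $\int|\partial_tU|^2m\,dt\ge g\,d_{ij}^2/J$. By \eqref{eq:J}, the left side of \eqref{eq:energy} is at least $1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limsup}]
Fix $M>0$. For an ordered pair $(i,j)$ let
\[
J_M=\int_{-M}^M\frac{ds}{m(s)},\qquad
\zeta_{ij}(s)=\frac1{J_M}\int_s^\infty\frac{\mathbf 1_{[-M,M]}(s')}{m(s')}\,ds',
\]
where $m$ is as above for an edge and $m\equiv1$ otherwise. Then $\zeta_{ij}(s)+\zeta_{ji}(-s)=1$. Define
\[
\Phi_\sigma=\sum_iu_i\prod_{j\ne i}\zeta_{ij}\Big(\frac{q_i-q_j}\eps\Big).
\]
This function is bounded uniformly in $\eps$, and $|\nabla\Phi_\sigma|\le C(1+|x|)/\eps$. It equals $u_i$ on the open set where $q_i<q_j-M\eps$ for all $j\ne i$. For small $\eps$ that set contains a fixed neighborhood of $\mu_i$, so $u(\Phi_\sigma)\to u$.

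Using \eqref{eq:third}, choose $\eta>0$ and disjoint open balls around the contact points such that, in the ball of the edge $ij$, we have $q_l\ge\max(q_i,q_j)+\eta$ for $l\ne i,j$, and $\|B\|\,|x-z|\le g$.

\textit{Outside the balls.} Let $q_{(2)}=\min_{i\neq j}\max(q_i,q_j)$ be the second smallest of the $q_i$. It grows quadratically and exceeds $\lambda$ except at the contact points. Hence $q_{(2)}\ge\lambda+\eta'(1+|x|^2)$ outside the balls, for some $\eta'>0$. Where $\nabla\Phi_\sigma\neq0$ we have $\min_iq_i\ge q_{(2)}-M\eps$. So this region contributes $o(1)$ to $K\cD(\Phi_\sigma)$.

\textit{Inside the ball of $ij$.} For small $\eps$ we have $\Phi_\sigma=u_j+(u_i-u_j)\zeta_{ij}(f/\eps)$, and $\rho_p=(1+o(1))(p_i\rho_i+p_j\rho_j)$ uniformly. By \eqref{eq:weights}, the contribution is
\[
(1+o(1))\,\frac{(u_i-u_j)^2}{J_M^2}\iint_{\text{ball}}\mathbf 1_{\{|f|\le M\eps\}}\frac{|\nabla f|^2\,\beta e^{-h/\eps}}{m(f/\eps)}\,dt\,dy .
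\]
In the ball, $|f/\eps-gt|\le\frac12\|B\|(\eps t^2+|y|^2)\le\frac12g|t|+\frac12\|B\||y|^2$. The integrand therefore vanishes unless $|t|\le C(1+|y|^2)$, and it is at most $Ce^{-|y|^2/C}$. By dominated convergence the contribution tends to $(u_i-u_j)^2(g/J_M)\int\omega\,dy$. Now take $M$ so large that $J\le(1+\delta)J_M$ on every edge, and use \eqref{eq:J}.
\end{proof}

\section{Lower bounds on the dimension of the sample space}\label{sec:lower}

In this section we show that few graph metrics are scaling limits in low dimension. The same threshold appears for the metrics on a given graph and for the graphs themselves.

\begin{Thm}\label{thm:lower}
Let $n,k\ge1$ satisfy $n(n+3)<2k$.
\begin{enumerate}
\item Let $\Gamma$ be connected with degeneracy $k$. The set of $(w,a)\in(0,\infty)^E\times(0,1)^E$ for which the graph metric $(\Gamma,w,a)$ is a scaling limit in $\R^n$ has closure of measure zero. If $n(n+3)<k$, the same holds for the set of such $w\in(0,\infty)^E$ when $a\equiv\frac12$.
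\item Among the connected graphs on $[N]$ with degeneracy $k$, the fraction on which at least one graph metric is a scaling limit in $\R^n$ tends to $0$ as $N\to\infty$.
\end{enumerate}
\end{Thm}

We use two known results.

First, the real field with the exponential and the restricted analytic functions is o-minimal \cite{vdDM}. Consequently, the image of a subset of $\R^m$ under a map definable in this structure has closure of dimension at most $m$ \cite[Chapter 4]{vdD}. In a space of larger dimension this closure has measure zero.

Second, by Warren's theorem \cite{Warren} in the form given in \cite{Alon}, $M\ge m$ real polynomials of degree at most $D$ in $m$ variables take at most $(8eDM/m)^m$ sign vectors in $\{-,0,+\}^M$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Each component has $\varkappa=n(n+3)/2$ parameters. This number is an integer, so $\varkappa\le k-1$.

(1) Choose a subgraph of minimum degree $k$. It has $N'\ge k+1$ vertices and $e'\ge kN'/2$ edges. By Theorem \ref{thm:limit}, a GMM with scaling limit $(\Gamma,w,a)$ has contact graph $\Gamma$ and exponents $a$, and $w$ is proportional to $c$. Consider the $e'$ exponents on the subgraph, together with the $e'-1$ ratios of its weights to one fixed weight. These numbers depend only on the $N'\varkappa$ parameters of the components in the subgraph.

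This dependence is definable. Indeed $a_{ij}$, $g$ and the determinants in \eqref{eq:c} are semialgebraic functions of the parameters. The only other operations in \eqref{eq:c} are real powers and $\sin(\pi\,\cdot)$ on $[0,1]$. Since
\[
N'\varkappa\le N'(k-1)\le2e'-N'<2e'-1,
\]
the possible values of these $2e'-1$ numbers lie in a closed null set. By Fubini's theorem, so do the possible $(w,a)$.

If $n(n+3)<k$, then $N'>2$ and $N'\varkappa\le N'(k-1)/2\le e'-N'/2<e'-1$. The same argument then applies to the ratios alone.

(2) Multiplying all $\Sigma_i$ by a constant does not change the contact graph, so we may assume $\lambda=1$. The relation $\lambda_{ij}=1$ is semialgebraic in $(\mu_i,\Sigma_i,\mu_j,\Sigma_j)$, by the Tarski--Seidenberg theorem. It is therefore decided by the signs of a finite list of polynomials that depends only on $n$. Apply Warren's theorem to these polynomials for all pairs $i<j$, with $m=N\varkappa$. For large $N$, the number of contact graphs on $[N]$ is at most
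\[
(C_nN)^{N\varkappa}\le N^{(k-1+o(1))N}.
\]
On the other hand, start with the complete graph on $[k+1]$ and join each further vertex to $k$ earlier ones. This gives $\prod_{j=k+2}^N\binom{j-1}k=N^{(k-o(1))N}$ connected graphs of degeneracy $k$. The claim follows from Theorem \ref{thm:limit}.
\end{proof}

\section{Realization of graph metrics as scaling limits}\label{sec:upper}

In this section we show that Theorem \ref{thm:lower} is sharp up to a constant factor for every graph. Throughout, $\Gamma=([N],E)$ has degeneracy $k\ge1$. By repeatedly removing a vertex of least degree, we label the vertices so that each $j$ has at most $k$ neighbors $i<j$. Let $r$ be the least odd positive integer with
\[
r(r+1)/2\ge k+1 .
\]
Then $r\ge3$ and $(r-2)(r-1)\le2k$, so
\begin{equation}\label{eq:r}
r\le\sqrt{2k+\tfrac14}+\tfrac32 .
\end{equation}

\begin{Thm}\label{thm:upper}
Let $\Gamma$ be connected. Every graph metric $(\Gamma,w,a)$ is a scaling limit in $\R^{6r-2}$. If $a\equiv\frac12$, it is a scaling limit in $\R^{4r-1}$.
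\end{Thm}

\begin{Rem}[Isotropic components do not suffice]
Suppose all $\Sigma_i$ are multiples of the identity, so that the sets $\{q_i\le\lambda\}$ are balls, with radii $\varrho_i$. If the contact graph is complete, then
\[
\big(|\mu_i-\mu_j|^2-\varrho_i^2-\varrho_j^2\big)_{i,j}=2\diag(\varrho)\,(\mathbf 1\mathbf 1^T-2I)\diag(\varrho).
\]
The left side has rank at most $n+2$, and the right side is invertible for $N\ge3$. This gives the classical bound $n\ge N-2$ for mutually tangent balls. Theorem \ref{thm:upper} gives $n=O(\sqrt N)$.
\end{Rem}

The proof has two steps. We first prescribe the graph and the exponents. We then correct the weights in additional coordinates, in which all components have the same mean.

\begin{Prop}[Graph and exponents]\label{prop:graph}
For every $a\in(0,1)^E$ there is a GMM in $\R^{4r-2}$ with contact graph $\Gamma$ and exponents $a$. For $a\equiv\frac12$ there is one in $\R^{2r-1}$.
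\end{Prop}

\begin{Prop}[Weights]\label{prop:weights}
Suppose a GMM in $\R^n$ has contact graph $\Gamma$, and let $w\in(0,\infty)^E$. There is a GMM in $\R^{n+2r}$ with the same contact graph and exponents for which $(c_{ij})_{ij\in E}$ is proportional to $w$.
\end{Prop}

\begin{proof}[Proof of Theorems \ref{thm:upper} and \ref{thm:main}]
Apply Proposition \ref{prop:graph}, then Proposition \ref{prop:weights}, and then Theorem \ref{thm:limit}. The constant of proportionality is absorbed in the scaling factor. This proves Theorem \ref{thm:upper}. Together with Theorem \ref{thm:limit}, it identifies the scaling limits with the graph metrics. By \eqref{eq:r}, we have $n(\Gamma)\le6r-2\le6\sqrt{2k}+8$. By Theorem \ref{thm:lower}(1), we have $n(\Gamma)(n(\Gamma)+3)\ge2k$, so $n(\Gamma)>\sqrt{2k}-\frac32$.
\end{proof}

Both propositions are proved by solving the equations approximately and then using a consequence of Brouwer's theorem:
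\begin{equation}\label{eq:B}\tag{B}
\parbox{0.85\textwidth}{\it If continuous maps $F_T$ from a closed ball in $\R^m$ to $\R^m$ converge uniformly to the identity as $T\to\infty$, then for large $T$ the center $x_0$ of the ball is a value of $F_T$.}
\end{equation}
Indeed, for large $T$ the map $x\mapsto x_0+x-F_T(x)$ sends the ball into itself, so it has a fixed point.

\subsection{Skew-symmetric matrices of odd order}
A skew-symmetric $r\times r$ matrix $A$ is singular, because $r$ is odd. Its left and right kernels agree. If its kernel is a line $\R v$, then its range is $v^\perp$ and its adjugate is $\adj A=\kappa vv^T$ with $\kappa\ne0$. Otherwise $\adj A=0$.

\begin{Lem}\label{lem:skew}
There are skew-symmetric $r\times r$ matrices $A_1,\dots,A_N$ with the following properties. For $i<j$, the kernel of $A_j-A_i$ is spanned by a vector $v_{ij}$ with first coordinate $1$. For tuples $S=(S_1,\dots,S_N)$ of symmetric $r\times r$ matrices, put
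\[
\ell_{ij}(S)=\frac{v_{ij}^T(S_j-S_i)v_{ij}}{|v_{ij}|}.
\]
Then:
\begin{enumerate}
\item there is a linear map $x\mapsto S[x]$ on $\R^E$ such that $\ell_{ij}(S[x])=x_{ij}$ for all $ij\in E$;
\item there is a tuple $S^0$ such that $\ell_{ij}(S^0)=0$ if and only if $ij\in E$.
\end{enumerate}
\end{Lem}

\begin{proof}
We impose two families of conditions. First, $\adj(A_j-A_i)_{11}\ne0$ for all $i<j$. Second, for every $j$ and every $I\subset[j-1]$ with $|I|\le k+1$, the matrices $\adj(A_j-A_i)$, $i\in I$, are linearly independent. Each condition fails on an algebraic subset of the vector space of all tuples $(A_i)$. It is therefore enough to satisfy each condition separately.

Every line is the kernel of some skew-symmetric matrix, because $r-1$ is even. This settles the first family. For the second, note that the matrices $vv^T$, with $v$ ranging over the vectors $e_l$ and $e_l+e_{l'}$ ($l<l'$), form a basis of the symmetric matrices. There are $r(r+1)/2\ge k+1$ of them. Take $A_j=0$, and give the matrices $A_i$, $i\in I$, kernels spanned by different vectors from this list.

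The first family provides the vectors $v_{ij}$. Now consider any graph on $[N]$ in which each vertex has at most $k+1$ earlier neighbors. The values of $\ell_{ij}$ on its edges can be prescribed arbitrarily. Indeed, once $S_1,\dots,S_{j-1}$ are chosen, the equations for $S_j$ prescribe its inner products with linearly independent symmetric matrices $v_{ij}v_{ij}^T$.

Applied to $\Gamma$, this gives (1). Applied to $\Gamma$ with one edge added, it shows that no $\ell_{ij}$ with $ij\notin E$ vanishes identically on the space $\{S:\ell_e(S)=0\text{ for all }e\in E\}$. A real vector space is not a finite union of proper subspaces, and (2) follows.
\end{proof}

We fix these matrices and write $\adj(A_j-A_i)=\kappa_{ij}v_{ij}v_{ij}^T$. The next lemma shows that $\ell_{ij}$ controls the quantities that enter the scaling limit.

\begin{Lem}\label{lem:asym}
Let $A$ be skew-symmetric with kernel $\R v$, where $v_1=1$, and let $\adj A=\kappa vv^T$. For a symmetric matrix $S$, put $\ell=v^TSv/|v|$ and $D_T=TA+S$. As $T\to\infty$,
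\begin{align}
\min_{x:\,x_1=1}\big\{\psi|D_Tx|^2+T^{-1}|x-e_1|^2\big\}&\to\psi\,\ell^2,\label{eq:min}\\
T^{1-r}\det D_T&\to\kappa|v|\,\ell,\label{eq:det}\\
T^{2-4r}\det\big(I+\psi T^2D_T^TD_T\big)&\to\psi^r\kappa^2|v|^2\ell^2 .\label{eq:gram}
\end{align}
The first two limits are uniform for bounded $S$ and bounded $\psi\ge0$. The third is uniform for $(\psi,S)$ in compact subsets of $\{\psi>0,\ \ell\ne0\}$.
\end{Lem}

\begin{proof}
Write $x=v+\eta$ with $\eta_1=0$. The matrix $A$ maps $\{\eta_1=0\}$ bijectively onto $v^\perp$. Choose $\eta=O(1/T)$ so that $TA\eta$ cancels the component of $Sv$ in $v^\perp$. Then $|D_Tx|=|\ell|+O(1/T)$, which gives the upper bound in \eqref{eq:min}.

Conversely, $|D_Tx|\ge(T/C-C)|\eta|-C$ for every $\eta$ with $\eta_1=0$. So either $|D_Tx|\ge|\ell|$ or $\eta=O(1/T)$. In the second case $v^TA=0$ gives
\[
|D_Tx|\ge|v^TSx|/|v|\ge|\ell|-O(1/T).
\]
This proves \eqref{eq:min}.

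The expansion $\det(A+S/T)=T^{-1}\operatorname{tr}(S\adj A)+O(T^{-2})$ gives \eqref{eq:det}.

Finally, all singular values $\tau_1,\dots,\tau_r$ of $D_T$ are $O(T)$. If $\ell$ stays away from $0$, then by \eqref{eq:det} they also stay away from $0$. Hence
\[
\prod_l\big(1+\psi T^2\tau_l^2\big)=\big(1+O(T^{-2})\big)\,\psi^rT^{2r}(\det D_T)^2,
\]
and \eqref{eq:gram} follows from \eqref{eq:det}.
\end{proof}

\subsection{Prescribing the graph and the exponents}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
\textit{One block.} Let $s_1,\dots,s_N>0$, let $S$ be a tuple of symmetric matrices, and let $T>0$. On the affine space $\{(x,y)\in\R^r\times\R^r:x_1=1\}\cong\R^{2r-1}$ define
\begin{equation}\label{eq:block}
q_i(x,y)=s_i^{-2}|y-Y_ix|^2+T^{-1}|x-e_1|^2,\qquad Y_i=TA_i+S_i .
\end{equation}
This polynomial has positive definite Hessian and minimum $0$. Minimizing first over $y$ in \eqref{eq:phi} gives
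\[
\varphi_{ij}(\alpha)=\min_{x:\,x_1=1}\big\{\psi_{ij}(\alpha)\,|(Y_j-Y_i)x|^2+T^{-1}|x-e_1|^2\big\},\qquad
\psi_{ij}(\alpha)=\frac{\alpha(1-\alpha)}{\alpha s_j^2+(1-\alpha)s_i^2}.
\]
By \eqref{eq:min}, for all $i<j$,
\begin{equation}\label{eq:blocklimit}
\varphi_{ij}(\alpha)\to\ell_{ij}(S)^2\,\psi_{ij}(\alpha)\qquad(T\to\infty),
\end{equation}
uniformly for $\alpha\in[0,1]$ and bounded $S$. The function $\psi_{ij}$ is the contact function of $y^2/s_i^2$ and $(y-1)^2/s_j^2$ on the line, so it is strictly concave. Its maximum is at $s_i/(s_i+s_j)$.

\textit{Two blocks.} Choose $\Lambda>1$ so that all the prescribed exponents lie in the interval $\mathcal I=\big(\frac1{1+\Lambda},\frac\Lambda{1+\Lambda}\big)$. We use one block with $s_i=\Lambda^i$ and one with $s_i=\Lambda^{-i}$, and mark them by $+$ and $-$. For $i<j$, the location of the maxima shows that
\[
(\psi_{ij}^+)'<0<(\psi_{ij}^-)'\qquad\text{on }\mathcal I .
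\]
Let $\mathcal B\subset\big((0,\infty)\times\mathcal I\big)^E$ be a closed ball centered at $(1,a_{ij})_{ij\in E}$, where $i<j$. For a point $(\hat\lambda,\hat a)\in\mathcal B$ and an edge $ij$, define
\[
t^+_{ij}=\hat\lambda_{ij}\,\frac{(\psi_{ij}^-)'}{W_{ij}},\qquad
t^-_{ij}=-\hat\lambda_{ij}\,\frac{(\psi_{ij}^+)'}{W_{ij}},\qquad
W_{ij}=\psi_{ij}^+(\psi_{ij}^-)'-\psi_{ij}^-(\psi_{ij}^+)'>0,
\]
with all functions evaluated at $\hat a_{ij}$. The numbers $t^\pm_{ij}$ are positive and continuous on $\mathcal B$. The strictly concave function $t_{ij}^+\psi_{ij}^++t_{ij}^-\psi_{ij}^-$ has derivative $0$ and value $\hat\lambda_{ij}$ at $\hat a_{ij}$.

In the two blocks use the tuples
\[
S^\pm=S\big[(\textstyle\sqrt{t^\pm_{ij}})_{ij\in E}\big]+\tau S^0 .
\]
By Lemma \ref{lem:skew}, we have $\ell_{ij}(S^\pm)^2=t_{ij}^\pm$ on the edges, whatever the value of $\tau$. By Lemma \ref{lem:skew}(2) and compactness, we can fix $\tau$ so large that $\ell_{ij}(S^+)^2\psi^+_{ij}(\frac12)\ge3$ for all non-edges and all points of $\mathcal B$.

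Let $q_i$ be the sum of the two blocks, as a function on the product space $\R^{4r-2}$. Contact functions add under such sums. By \eqref{eq:blocklimit}, uniformly on $\mathcal B$,
\[
\varphi_{ij}\to t_{ij}^+\psi_{ij}^++t_{ij}^-\psi_{ij}^-\quad\text{uniformly on }[0,1],\qquad ij\in E,
\]
and $\varphi_{ij}(\frac12)\ge2$ for all non-edges once $T$ is large. In particular, for large $T$ no $\varphi_{ij}$ vanishes identically. So the means are distinct, and we have a GMM.

Let $F_T(\hat\lambda,\hat a)$ list the maximum and the maximizer of $\varphi_{ij}$ for each edge. The contact functions and their limits are jointly continuous on the compact set $\mathcal B\times[0,1]$, and they have unique maximizers in $\alpha$. Hence $F_T$ is continuous and converges uniformly to the identity. By \eqref{eq:B}, for large $T$ some point of $\mathcal B$ gives $\lambda_{ij}=1$ and the prescribed exponent on every edge. Since $\lambda_{ij}\ge2$ on the non-edges, the contact graph is $\Gamma$.

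\textit{The case $a\equiv\frac12$.} Use a single block with all $s_i=1$. Then $\varphi_{ij}(\alpha)=\varphi_{ij}(1-\alpha)$, so every exponent is exactly $\frac12$. Take $S=S[(2\hat\lambda_{ij}^{1/2})_{ij\in E}]+\tau S^0$, with $\tau$ large as before. By \eqref{eq:blocklimit}, we have $\lambda_{ij}\to\hat\lambda_{ij}$ on the edges. Now apply \eqref{eq:B} to $\hat\lambda$ alone.
\end{proof}

\subsection{Prescribing the weights}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
Let $Z_1,\dots,Z_N$ be $r\times r$ matrices. In new variables $(x,y)\in\R^r\times\R^r$, add to $q_i$ the term
\[
\tfrac12|y-Z_ix|^2+\tfrac12|x|^2,\qquad\text{with Hessian}\quad
H_i^0=\begin{pmatrix}I+Z_i^TZ_i&-Z_i^T\\-Z_i&I\end{pmatrix},\quad\det H_i^0=1 .
\]
All the new terms have their minimum $0$ at the origin. So the contact functions do not change, and neither do the contact graph and the exponents. The contact point becomes $(z,0)$, the normal becomes $(\nu,0)$, and $g$ is unchanged.

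The form $H|_{\nu^\perp}$ acquires the block $aH_i^0+bH_j^0$. The Schur complement of the lower right corner of this block is $I+ab(Z_j-Z_i)^T(Z_j-Z_i)$. By \eqref{eq:c}, the new weights are
\[
\tilde c_{ij}=c_{ij}\,\det\big(I+a_{ij}a_{ji}(Z_j-Z_i)^T(Z_j-Z_i)\big)^{-1/2}.
\]
For $\hat w$ in a closed ball in $(0,\infty)^E$ centered at $w$, take
\[
Z_i=T(TA_i+S_i),\qquad
S=S\Big[\Big(\frac{c_{ij}}{(a_{ij}a_{ji})^{r/2}\,|\kappa_{ij}|\,|v_{ij}|\,\hat w_{ij}}\Big)_{ij\in E}\Big].
\]
By \eqref{eq:gram}, the continuous maps $\hat w\mapsto(T^{2r-1}\tilde c_{ij})_{ij\in E}$ converge uniformly to the identity. By \eqref{eq:B}, for large $T$ some $\hat w$ gives $\tilde c_{ij}=T^{1-2r}w_{ij}$ on every edge.
\end{proof}

\subsection{The projective dimension of a graph}
The real projective dimension of $\Gamma$ is the least $n$ for which there are linear subspaces $V_1,\dots,V_N\subset\R^n$ such that, for $i\ne j$, we have $V_i\cap V_j\ne\{0\}$ exactly when $ij\in E$. In the bipartite version of \cite{DKS,PR1}, the condition is imposed only on pairs from opposite sides, which can only lower the dimension.

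\begin{Cor}\label{cor:pd}
A graph of degeneracy $k\ge1$ has real projective dimension at most $\sqrt{8k+1}+3$. In particular, every graph on $N$ vertices has real projective dimension at most $\sqrt{8N}+3$.
\end{Cor}

\begin{proof}
Lemma \ref{lem:skew} does not use connectivity. For $x$ in the closed unit ball of $\R^E$, let $S=S[x]+\tau S^0$ and $Y_i=TA_i+S_i$. Fix $\tau$ so that $|\ell_{ij}(S)|\ge1$ for all non-edges and all such $x$. By \eqref{eq:det},
\[
\frac{T^{1-r}\det(Y_j-Y_i)}{\kappa_{ij}|v_{ij}|}\to\ell_{ij}(S)
\]
uniformly in $x$, and the limit equals $x_{ij}$ on the edges. By \eqref{eq:B}, for large $T$ and some $x$, the determinant of $Y_j-Y_i$ vanishes exactly on the edges. Take $V_i=\{(y,Y_iy):y\in\R^r\}\subset\R^{2r}$ and use \eqref{eq:r}. The second claim follows from $k\le N-1$; for a graph without edges, take all $V_i=\{0\}$.
\end{proof}

\section{Discussion}\label{sec:disc}

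We have shown that the scaling procedure of \cite{LZ} produces every graph metric with weighted geometric means, and that the dimension it needs is of the order of the square root of the degeneracy. So the procedure singles out the form of the mobility. For example, it never produces the logarithmic mean of \cite{Maas}. Once the dimension is large enough, it places no restriction on the graph, the weights or the exponents.

Some questions remain. The constants in our two bounds differ asymptotically by a factor of $6$. The covariances that we construct are very far from isotropic, and we do not bound their condition numbers or the rate of convergence as $\sigma\to0$. Such bounds would be needed for numerical use. The lower bounds are proved for fixed means and shapes, and do not cover sequences of mixtures whose parameters degenerate in an arbitrary way. Finally, Theorem \ref{thm:lower}(2) is proved by counting. It would be interesting to find explicit graphs of degeneracy $k$ that carry no scaling limit below dimension $c\sqrt k$.

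\end{document}
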